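\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\Am}{\mathbf{A}}
\newcommand{\Dm}{\mathbf{D}}
\newcommand{\Lm}{\mathbf{L}}
\newcommand{\Wm}{\mathbf{W}}
\newcommand{\Xm}{\mathbf{X}}
\newcommand{\Zm}{\mathbf{Z}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\onev}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Asymptotic Bandwidth of Indicator Signals on Similarity Graphs:\\
A Short Proof and the Exact Rate Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

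\begin{document}
\maketitle

\begin{abstract}
A theorem of Anis, El Gamal, Avestimehr and Ortega links bandlimited
interpolation on graphs to low density separation: on a Gaussian similarity
graph of width $\sigma$, the order-$m$ bandwidth estimate of a class indicator
tends to the supremum of the data density on the class boundary. In this paper,
we obtain this limit from Hoeffding's inequality and two short deterministic
arguments. We also find that the original statement needs a correction, since
its hypothesis $m\sigma^2\to0$ is too weak. Among the parameter sequences that
it allows, the statement is true exactly for those with $m\sigma\to0$. Our
proof covers all of these, and an explicit example rules out all the others.
\end{abstract}

\noindent\textbf{Index Terms:} Graph signal processing, semi-supervised
learning, bandwidth, graph Laplacian, asymptotics

\section{Introduction}

Graph-based methods for semi-supervised learning treat the class labels as a
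slowly varying signal on a similarity graph. One way to make ``slowly varying''
precise is through the bandwidth of the signal, that is, the largest Laplacian
eigenvalue present in it. A signal of small bandwidth can be interpolated from
a small, well chosen set of labels~\cite{ago14,ago16}.

To understand what such a criterion asks of the decision boundary, one can
compute its limit on large random samples. For the graph cut, the limit is a
density-weighted area of the boundary~\cite{nbn06,mlh13}. For the bandwidth
estimate, Anis, El Gamal, Avestimehr and Ortega~\cite[Theorem~3]{aeao15}
identified the limit as the supremum of the density on the boundary. They
sketched a proof based on a variance--bias decomposition. Their journal
paper~\cite{aeao19}, the closest work to ours, carries out that approach in
detail for a rescaled estimate. We know of no other proof.

However, the argument in~\cite{aeao15} expands the $m^{\text{th}}$ power of the
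Laplacian into $2^m$ signed terms, which nearly cancel, while $m$ grows with
the sample. This raises two questions. Can the limit be found without the
expansion? And how fast may $m$ grow?

We answer both. For the first, we bound the estimate from each side directly on
the finite graph. It cannot be too small, because the indicator would then be
unable to jump across the boundary. It cannot be too large, because the
Laplacian is dominated by the degree matrix, and only degrees near the boundary
matter. For the second, we show that \emph{the theorem as printed
in~\cite{aeao15} is false}: its condition $m\sigma^2\to0$ has to be replaced by
$m\sigma\to0$. We prove the theorem with this one change, and we prove that no
weaker change suffices. The graph construction recommended in~\cite{aeao15}
satisfies the corrected condition. Our counterexample is addressed
to~\cite{aeao15} only; the statement in~\cite{aeao19} has its own rate
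conditions.

\section{Graph-based learning}

We work in the setting of~\cite{aeao15}.

\smallskip\noindent
\textbf{Data model:} The points $\Xm_1,\dots,\Xm_n\in\R^d$ are independent, with
a Lipschitz density $p$. Being Lipschitz and integrable, $p$ is bounded. A
smooth hypersurface $\partial S$ has the class $S$ on one side and $S^c$ on the
other. We use smoothness only through the following consequence: for each
$\sv\in\partial S$, the fractions of a ball centered at $\sv$ that lie in $S$
and in $S^c$ stay bounded away from zero as the ball shrinks. The signal
$\onev_S\in\{0,1\}^n$ marks the points in $S$. We assume $\int_S p>0$, as
otherwise the estimate below is undefined, and we write
\[
p^*=\sup_{\sv\in\partial S}p(\sv).
\]

\noindent
\textbf{Graph model:} With $|\cdot|$ the Euclidean norm, let
\[
K(\xv,\yv)=K_{\sigma^2}(\xv,\yv)
=(2\pi\sigma^2)^{-d/2}e^{-|\xv-\yv|^2/(2\sigma^2)}.
\]
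The matrix $\Wm$ has entries $K(\Xm_i,\Xm_j)$ for $i\ne j$ and a zero diagonal,
$\Dm$ is the diagonal matrix of its row sums, and $\Lm=\frac1n(\Dm-\Wm)$. For
signals we use the normalized notation $\ip{\fv}{\gv}=\frac1n\fv^T\gv$ and
$\|\fv\|^2=\frac1n\sum_i|\fv(i)|^2$.

\subsection{Bandwidth estimates}

The bandwidth estimate of order $k$ is
\[
\omega_k=\omega_k(\onev_S)
=\left(\frac{\onev_S^T\Lm^k\onev_S}{\onev_S^T\onev_S}\right)^{1/k}.
\]
Since $\Lm$ is positive semidefinite, $\omega_k^k$ is the $k^{\text{th}}$ moment
of a probability measure on $[0,\infty)$ that does not depend on $k$. By
Jensen's inequality, $\omega_k$ is therefore nondecreasing in $k$, a fact known
from~\cite{ago16}. Put $\vv_k=\Lm^k\onev_S$ and $\alpha=\|\onev_S\|^2\le1$. Then
\begin{equation}\label{eq:moments}
\|\vv_k\|^2=\alpha\,\omega_{2k}^{2k},\qquad
\ip{\vv_k}{\Lm\vv_k}=\alpha\,\omega_{2k+1}^{2k+1}\ge\alpha\,\omega_{2k}^{2k+1},
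\end{equation}
and in particular
\begin{equation}\label{eq:norms}
\|\vv_k\|\le\omega_m^k\qquad(0\le k\le m/2).
\end{equation}

\subsection{The Laplacian as degree minus smoothing}

Self-loops do not affect a Laplacian. Hence, if $\Am$ has entries
$\frac1nK(\Xm_i,\Xm_j)$ for \emph{all} $i,j$, and $q_i=(\Am\onev)(i)$ are its
row sums, then
\begin{equation}\label{eq:split}
(\Lm\fv)(i)=\frac1n\sum_jK(\Xm_i,\Xm_j)\big(\fv(i)-\fv(j)\big)
=q_i\fv(i)-(\Am\fv)(i).
\end{equation}
We need two standard properties of $\Am$. First, it is positive semidefinite,
because the identity
$K_{\sigma^2}(\xv,\yv)=\int K_{\sigma^2/2}(\xv,\zv)K_{\sigma^2/2}(\yv,\zv)\,d\zv$
exhibits it as a Gram matrix. Second, it smooths: from $K\le\sigma^{-d}$ and
$|\nabla_{\xv}K|\le\sigma^{-d-1}$ we get
\begin{equation}\label{eq:smooth}
|(\Am\fv)(i)|\le\sigma^{-d}\|\fv\|,\qquad
|(\Am\fv)(i)-(\Am\fv)(j)|\le\sigma^{-d-1}|\Xm_i-\Xm_j|\,\|\fv\|.
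\end{equation}

The splitting~\eqref{eq:split} underlies the analysis of spectral clustering by
von Luxburg, Belkin and Bousquet~\cite{lbb08}. There, an eigenvector whose
eigenvalue avoids the range of the degrees extends to a continuous function.
Our lower bound is a local, quantitative form of that idea. Our upper bound
uses exponential weights, a device familiar from the work of Combes and
Thomas~\cite{ct73}.

\section{Main Result}

Let $\sigma>0$ and the integer $m$ be deterministic functions of $n$. The
conditions imposed in~\cite{aeao15} are:
\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item $n\to\infty$;
\item $\sigma\to0$;
\item $m\to\infty$, $m/n\to0$ and $m\sigma^2\to0$;
\item $(1/\sigma)^{1/m}\to1$;
\item $n\sigma^{md+1}/(mC^m)\to\infty$, with $C=2/(2\pi)^{d/2}$.
\end{enumerate}
Theorem~3 of~\cite{aeao15} asserts that these imply $\omega_m\to p^*$ in
probability, and almost surely if the ratio in condition~5 grows faster than
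$\log n$. The correct statement is the following.

\begin{theorem}\label{thm:main}
Let $d\ge1$, and let the parameters satisfy conditions 1--5.
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item If $m\sigma\to0$, then for every $p$ and $S$ in the data model,
\begin{equation}\label{eq:result}
\omega_m(\onev_S)\longrightarrow\sup_{\sv\in\partial S}p(\sv)
\quad\text{almost surely.}
\end{equation}
\item If $m\sigma\not\to0$, then there are a smooth Lipschitz density $p$ and a
ball $S$ for which this convergence fails, even in probability.
\end{enumerate}
\end{theorem}

Thus part~(a) covers every parameter sequence for which the original assertion
is true. It gives almost sure convergence without the extra factor $\log n$,
and it needs neither the second derivatives of $p$ nor the curvature bound
assumed in~\cite{aeao15}. It also yields the corollary of that paper with no
added hypothesis.

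\begin{corollary}
The limit~\eqref{eq:result} holds for $m=\lceil(\log n)^b\rceil$ and
$\sigma=n^{-a/(md+1)}$, whenever $0<a<1$ and $1/2<b<1$.
\end{corollary}

\noindent
Indeed, $\log(1/\sigma)\sim(a/d)(\log n)^{1-b}$ is of larger order than
$\log m$ and of smaller order than $m$. This gives $m\sigma\to0$ and
conditions 2--4. Condition~5 holds because $n\sigma^{md+1}=n^{1-a}$ and
$mC^m=n^{o(1)}$.

\subsection{Proof}

We prove part~(a) here and part~(b) in Section~\ref{sec:example}. Conditions
1--5 are assumed throughout. For large $n$, condition~5 gives
$n\ge(C\sigma^{-d})^m$. Since $\sigma\to0$ and $m\to\infty$, it follows that
\begin{equation}\label{eq:rates}
n\ge\sigma^{-m/2},\qquad\text{and so}\qquad
1/\sigma=n^{o(1)},\quad e^m=n^{o(1)}.
\end{equation}
Randomness enters only through Hoeffding's inequality~\cite{h63}: a sum of at
most $n$ independent variables with values in $[-B,B]$ deviates from its mean
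by more than $u$ with probability at most $2e^{-u^2/(2nB^2)}$.

\begin{lemma}[Concentration]\label{lem:conc}
For each $n$, fix at most $n$ measurable functions
$h:\R^d\times\R^d\to\mathbb{C}$ with $|h|\le n^{1/8}$. Almost surely, for all
large $n$, each of them satisfies
\[
\max_i\Big|\frac1n\sum_jh(\Xm_i,\Xm_j)-\int h(\Xm_i,\yv)p(\yv)\,d\yv\Big|
\le n^{-1/4}.
\]
\end{lemma}

\begin{proof}
Condition on $\Xm_i$, and apply Hoeffding's inequality with $u=n^{3/4}/4$ to the
real and imaginary parts of the sum over $j\ne i$. The term $j=i$ adds at most
$2n^{-7/8}$ to the error. For large $n$ the total failure probability is thus
at most $4n^2e^{-n^{1/4}/32}$, and the Borel--Cantelli lemma applies.
\end{proof}

From now on, all estimates are meant almost surely and for large $n$. Let $\Zm$
be a standard Gaussian vector in $\R^d$, and put
$M=1+4\|p\|_\infty\mathbb{E}e^{|\Zm|}$. By~\eqref{eq:rates}, we may apply
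Lemma~\ref{lem:conc} to $1_S(\yv)$, to $K(\xv,\yv)$ and to
$K(\xv,\yv)e^{|\xv-\yv|/\sigma}$. Since
$\int K(\xv,\yv)p(\yv)\,d\yv=\mathbb{E}\,p(\xv+\sigma\Zm)=p(\xv)+O(\sigma)$
uniformly in $\xv$, we obtain
\begin{equation}\label{eq:good}
\alpha\to\int_Sp,\qquad
\max_i|q_i-p(\Xm_i)|\to0,\qquad
\max_i\frac1n\sum_jK(\Xm_i,\Xm_j)e^{|\Xm_i-\Xm_j|/\sigma}\le\frac M2.
\end{equation}

\begin{lemma}[Lower bound]\label{lem:lower}
Almost surely, $\liminf\omega_m\ge p^*$.
\end{lemma}

\begin{proof}
We may assume $p^*>0$. Fix $0<\lambda<\mu<p^*$ and $\sv\in\partial S$ with
$p(\sv)>\mu$. Let $U$ be the ball centered at $\sv$ with diameter
$r=\sigma^{2d+2}$. By~\eqref{eq:good}, $q_i\ge\mu$ whenever $\Xm_i\in U$. The
sets $U\cap S$ and $U\cap S^c$ have probability at least a constant times
$r^d=n^{-o(1)}$. By Lemma~\ref{lem:conc}, each of them therefore contains at
least $nr^{2d}$ data points.

Suppose $\omega_m\le\lambda$, and let $N=\lfloor m/2\rfloor$.
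By~\eqref{eq:norms}, $\|\vv_k\|\le\lambda^k$ for $k\le N$. Taking $k=N$ and
averaging, we find $\Xm_i\in U\cap S$ and $\Xm_j\in U\cap S^c$ with
$|\vv_N(i)|,|\vv_N(j)|\le r^{-d}\lambda^N$. Now~\eqref{eq:split} says that
$\vv_k(i)=\big(\vv_{k+1}(i)+(\Am\vv_k)(i)\big)/q_i$. Iterating,
\[
\onev_S(i)=\frac{\vv_N(i)}{q_i^N}
+\sum_{k=0}^{N-1}\frac{(\Am\vv_k)(i)}{q_i^{k+1}},
\]
and likewise at $j$. Since $|\Xm_i-\Xm_j|\le r$, the bounds~\eqref{eq:smooth}
give
\[
|(\Am\vv_k)(i)-(\Am\vv_k)(j)|\le\sigma^{d+1}\lambda^k,\qquad
|(\Am\vv_k)(j)|\le\sigma^{-d}\lambda^k,\qquad
|q_i-q_j|\le\sigma^{d+1}.
\]
Subtract the two identities, and use
$|q_i^{-k-1}-q_j^{-k-1}|\le(k+1)\mu^{-k-2}|q_i-q_j|$:
\[
1=\onev_S(i)-\onev_S(j)\le
2r^{-d}\Big(\frac\lambda\mu\Big)^N
+\sum_{k\ge0}\Big(\frac\lambda\mu\Big)^k
\Big(\frac{\sigma^{d+1}}{\mu}+\frac{(k+1)\sigma}{\mu^2}\Big).
\]
The sum is $O(\sigma)$. The first term also tends to zero, as $r^{-d}=e^{o(m)}$
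by condition~4. Hence $\omega_m>\lambda$ for all large $n$. Let
$\lambda\uparrow p^*$ along a sequence.
\end{proof}

\begin{lemma}[Upper bound]\label{lem:upper}
Let $\rho_i$ be the distance from $\Xm_i$ to $\partial S$. Then
\begin{equation}\label{eq:decay}
|\vv_k(i)|\le M^ke^{-\rho_i/\sigma}\qquad\text{for all $i$ and all $k\ge1$.}
\end{equation}
If moreover $m\sigma\to0$, then $\limsup\omega_m\le p^*$ almost surely.
\end{lemma}

\begin{proof}
Consider the inequality
\[
|\vv_k(i)-\vv_k(j)|\le2M^ke^{(|\Xm_i-\Xm_j|-\rho_i)/\sigma}
\qquad\text{for all } i,j.
\]
It holds for $k=0$, because $|\Xm_i-\Xm_j|\ge\rho_i$ when the two points lie in
different classes. For $k\ge1$ it follows from~\eqref{eq:decay}, because
$\rho_j\ge\rho_i-|\Xm_i-\Xm_j|$. In turn, by~\eqref{eq:split}
and~\eqref{eq:good}, it implies~\eqref{eq:decay} for $k+1$. This
proves~\eqref{eq:decay} by induction.

Fix $\epsilon>0$. By~\eqref{eq:good} and the Lipschitz property, there is a
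constant $\delta>0$ such that $q_i\le p^*+\epsilon$ whenever $\rho_i\le\delta$.
At the other nodes we use $q_i\le M$ and~\eqref{eq:decay}. Since $\Am$ is
positive semidefinite, \eqref{eq:moments} and~\eqref{eq:split} give
\[
\alpha\,\omega_{2m}^{2m+1}\le\ip{\vv_m}{\Lm\vv_m}
\le\frac1n\sum_iq_i\vv_m(i)^2
\le(p^*+\epsilon)\,\alpha\,\omega_{2m}^{2m}+M^{2m+1}e^{-2\delta/\sigma}.
\]
If $\omega_{2m}\ge p^*+2\epsilon$, this forces
$\alpha\le(M/\epsilon)^{2m+1}e^{-2\delta/\sigma}$. The right side tends to zero
when $m\sigma\to0$, whereas $\alpha\to\int_Sp>0$. Hence
$\omega_m\le\omega_{2m}<p^*+2\epsilon$ for all large $n$.
\end{proof}

\noindent
Lemmas~\ref{lem:lower} and~\ref{lem:upper} together prove
Theorem~\ref{thm:main}(a).

\section{An explicit example}\label{sec:example}

This section proves Theorem~\ref{thm:main}(b), and is not needed for part~(a).
The case it treats does occur: $m=\lfloor\sqrt{\log n}\rfloor$ and $\sigma=1/m$
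have $m\sigma=1$ and satisfy conditions 1--5, even with the extra factor
$\log n$, because $m\log m=o(\log n)$.

Let $S$ be the unit ball. For a small constant $p^*>0$, choose a smooth
Lipschitz density $p$ that agrees with
\[
p_0(\xv)=p^*e^{x_1-1}
\]
on $\{|\xv|\le3\}$. It may be taken positive everywhere, and its supremum on
$\partial S$ is $p^*$. The point of this choice is that $\Lm$ maps exponentials
to exponentials, up to a small error. We can therefore compute the correlation
of $\vv_k$ with a plane wave.

\smallskip\noindent
\textbf{Parameters.} Suppose that conditions 1--5 hold and $m\sigma\not\to0$.
Fix $t\in(0,1)$ so small that $Me^{2-1/t}\le p^*$ and that $m\sigma\ge2t$ for
infinitely many $n$. We restrict to these $n$ and set
$k=\lfloor t/\sigma\rfloor$. Then, using~\eqref{eq:rates} for the last item,
\begin{equation}\label{eq:k}
2k\le m,\qquad
M^ke^{2k-1/\sigma}\le(p^*)^k,\qquad
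n^{-1/4}\le\sigma^{m/8}\le e^{-1/\sigma}.
\end{equation}
Next we fix a frequency $\xi\ge2$ for which
\begin{equation}\label{eq:gamma}
\gamma=\frac1t\int_0^t\log\big|1-e^{(u+\iu\xi)^2/2}\big|\,du>0.
\end{equation}
To see that one exists, use $\log|1-w|=-\operatorname{Re}w+O(|w|^2)$ and
integrate by parts twice. As $\xi\to\infty$,
\[
t\gamma=-e^{-\xi^2/2}\int_0^te^{u^2/2}\cos(\xi u)\,du+O(e^{-\xi^2})
=e^{-\xi^2/2}\Big(-\frac{e^{t^2/2}\sin(\xi t)}{\xi}+O(\xi^{-2})\Big),
\]
so any large $\xi$ with $\sin(\xi t)=-1$ will do. Below, implied constants do
not depend on $n$, $i$ or $j$.

\smallskip\noindent
\textbf{Action on exponentials.} Let
$\phi_j(\xv)=e^{(j+\iu\xi/\sigma)(x_1-1)}$. The Gaussian moment generating
function gives
\begin{equation}\label{eq:ladder}
\int K(\xv,\yv)\big(\phi_{j-1}(\xv)-\phi_{j-1}(\yv)\big)p_0(\yv)\,d\yv
=c_j\phi_j(\xv),\qquad
c_j=p^*\big(e^{\sigma^2/2}-e^{(j\sigma+\iu\xi)^2/2}\big).
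\end{equation}
Let $g_j$ equal $\phi_j$ on $\{|\xv|\le3\}$ and zero elsewhere, so that
$|g_j|\le e^{2j}$ for $j\ge0$, and let $\gv_j$ be the vector of its values at
the data points. For $1\le j\le k$ we have $|c_j|\le4p^*\le M$, and we estimate
the residual $\rv_j=\Lm\gv_{j-1}-c_j\gv_j$.

Suppose first that $|\xv|\le2$. Replacing $\phi_{j-1},p_0$ by $g_{j-1},p$
changes the integrand in~\eqref{eq:ladder} only where $|\yv|>3$, hence only
where $|\xv-\yv|>1$. Since $j\le k\le1/\sigma$, both integrands are
$O\big(K(\xv,\yv)e^{k+|\xv-\yv|/\sigma}\big)$ there. Moreover,
\[
\int_{|\xv-\yv|>1}K(\xv,\yv)e^{|\xv-\yv|/\sigma}\,d\yv
\le e^{-1/\sigma}\,\mathbb{E}e^{2|\Zm|}.
\]
The functions $K(\xv,\yv)\big(g_{j-1}(\xv)-g_{j-1}(\yv)\big)$ are bounded by
$2\sigma^{-d}e^{2k}=n^{o(1)}$. By Lemma~\ref{lem:conc} and~\eqref{eq:k}, passing
from the integral to the sample average costs at most $e^{-1/\sigma}$. Hence
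$\rv_j(i)=O(e^{k-1/\sigma})$ when $|\Xm_i|\le2$. At these nodes
$|\vv_{k-j}(i)|\le M^{k-j}$.

If instead $|\Xm_i|>2$, then $|\rv_j(i)|\le2Me^{2k}$ by~\eqref{eq:split}
and~\eqref{eq:good}, while $|\vv_{k-j}(i)|\le M^{k-j}e^{-1/\sigma}$
by~\eqref{eq:decay}. (For $j=k$, note that $\vv_0(i)=0$.) Combining the two
cases,
\begin{equation}\label{eq:step}
\ip{\vv_{k-j+1}}{\gv_{j-1}}-c_j\ip{\vv_{k-j}}{\gv_j}
=\ip{\vv_{k-j}}{\rv_j}=O\big(M^{k-j}e^{2k-1/\sigma}\big).
\end{equation}
Lemma~\ref{lem:conc} also gives $\ip{\vv_0}{\gv_k}=p^*J+O(e^{-1/\sigma})$, where
$J=\int_S\phi_{k+1}(\xv)\,d\xv$. Applying~\eqref{eq:step} for $j=1,\dots,k$, and
using $|c_j|\le M$ and~\eqref{eq:k}, we arrive at
\begin{equation}\label{eq:corr}
\ip{\vv_k}{\gv_0}=c_1\cdots c_k\,p^*J+O\big(k(p^*)^k\big).
\end{equation}

\smallskip\noindent
\textbf{Growth rate.} The integrand in~\eqref{eq:gamma} is continuous, as
$|e^{(u+\iu\xi)^2/2}|\le e^{-3/2}$ on $[0,t]$. By Riemann sums,
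$|c_1\cdots c_k|^{1/k}\to p^*e^\gamma$. To evaluate $J$, slice the ball at
$x_1=1-\sigma w$. Let $\kappa$ be the volume of the unit ball of $\R^{d-1}$,
with $\kappa=1$ if $d=1$. Since $t\le(k+1)\sigma\to t$, dominated convergence
gives
\[
\frac{J}{\sigma^{(d+1)/2}}
=\kappa\int_0^{2/\sigma}e^{-((k+1)\sigma+\iu\xi)w}
\big(w(2-\sigma w)\big)^{(d-1)/2}\,dw
\longrightarrow
\frac{\kappa\,2^{(d-1)/2}\,\Gamma(\frac{d+1}2)}{(t+\iu\xi)^{(d+1)/2}}\ne0.
\]
As $k\sim t/\sigma$, it follows that $|J|^{1/k}\to1$. Because $\gamma>0$, the
first term in~\eqref{eq:corr} dominates the error. Finally $\|\gv_0\|\le1$,
so~\eqref{eq:norms} and the Cauchy--Schwarz inequality yield
\[
\omega_m\ge\|\vv_k\|^{1/k}\ge|\ip{\vv_k}{\gv_0}|^{1/k}
\longrightarrow p^*e^\gamma>p^*
\]
almost surely along our deterministic subsequence. Thus $\omega_m$ does not
tend to $p^*$ in probability, which proves Theorem~\ref{thm:main}(b).
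\hfill$\square$

\section{Summary}

We derived the limit of the bandwidth estimate found in~\cite{aeao15} by writing
the Laplacian as a degree matrix minus a kernel matrix. The kernel matrix
smooths, which gives the lower bound, and it is positive semidefinite, which
gives the upper bound. No expansion of $\Lm^m$, U-statistic or surface integral
is required. The lower bound holds under the original conditions. The upper
bound requires $m\sigma\to0$, which keeps $\Lm^m\onev_S$ negligible away from
the boundary, and our example shows that this requirement cannot be relaxed.
Under it, and in particular for the parameters proposed in~\cite{aeao15}, the
bandwidth estimate measures the highest density on the decision boundary.

\end{document}
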